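# ROTATED PRODUCTS IN WASSERSTEIN SPACE: INTRINSIC DISTANCES, GAUSSIAN RIGIDITY, AND A GLOBAL HILBERT CHART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Wasserstein pullback metric measures curves that stay inside a model, whereas optimal transport may leave it. We prove that, for the full nonparametric model of rotated standardized products, the resulting distances agree up to a universal factor. The result holds in every dimension, across all Gaussian strata, and with only two moments. Both distances are comparable to an explicit expression built from one-dimensional convex problems. The proof gives a dimension-free linear stability theorem for the Kac–Bernstein characterization of Gaussian vectors in $W_2$. For log-concave marginals, Brenier maps from the Gaussian form a global bi-Lipschitz Hilbert chart with universal distortion. The results are geometric; no convergence rate for an algorithm is claimed.

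## 1 INTRODUCTION

After whitening, independent component analysis fits laws of the form $U_\#(p_1\otimes\cdots\otimes p_d)$ with $U$ orthogonal (Comon, 1994). Anonymous (2027, Theorem 6.1) computed the true Wasserstein pullback of this model for smooth marginals with Poincaré gaps. The metric splits into radial and pairwise angular blocks, and an angular block vanishes exactly at a Gaussian pair. That description is infinitesimal. The same paper does not identify its intrinsic lengths with Wasserstein distances (Appendix O.5), and its Hilbert-space charts do not cover rotations (Appendix J.3).

The global question is whether the pullback metric sees the actual transport cost. There are several reasons to doubt it. Sheets of the model with different frames meet along Gaussian strata. Discrete marginals might nearly match after a rotation. An arbitrarily small hole in a marginal changes an angular coefficient by order one. Errors might also accumulate with dimension.

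We show that none of these effects costs more than a universal factor. There are three contributions.

1. Intrinsic and ambient distances are equivalent, with a two-sided formula for both (Theorem 2.1).
2. Approximate independence in two different frames forces approximate Gaussianity, linearly in $W_2$ and for vector sources of any dimension (Theorem 4.1).
3. The log-concave part of the model has a global Hilbert chart (Corollary 6.1).

Throughout, $\lesssim$ and $\asymp$ hide universal constants, and $\|\cdot\|$ is the $L^2$ norm.

## 2 THE MODEL AND ITS TWO DISTANCES

Let $\mathcal P$ be the set of all laws on $\mathbb R$ with mean zero and variance one. Let $\gamma$ be the standard Gaussian, $T_p$ the nondecreasing map pushing $\gamma$ to $p$, and $\delta(p)=W_2(p,\gamma)$. Define
$$\mathcal M_d=\{U_\#(p_1\otimes\cdots\otimes p_d):U\in O(d),\ p_j\in\mathcal P\}.$$
The intrinsic distance $\operatorname{dist}_{\mathcal M}$ is the infimum of the $W_2$-lengths of connecting curves contained in $\mathcal M_d$. Metric speed equals the norm of the minimum-energy velocity (Ambrosio et al., 2008, Theorem 8.3.1). Thus $\operatorname{dist}_{\mathcal M}$ is the length distance of the true pullback.

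For $q\in\mathcal P$, set
$$\mathcal S(q)^2=\min\Big\{\|a-1\|_{L^2(q)}^2+\|b-x\|_{L^2(q)}^2:\ \int af'\,dq=\int bf\,dq\ \ \forall f\in C_c^\infty\Big\}.\tag{2.1}$$
By duality, $\mathcal S(q)$ is the supremum of $\int(f'-xf)\,dq$ subject to $\int(f'^2+f^2)\,dq\le1$. Its square therefore extends the single-axis angular coefficient of Anonymous (2027, Appendix O). Clearly $\mathcal S(\gamma)=0$, and the choice $a=b=0$ gives $\mathcal S\le\sqrt2$.

It can be cheaper to modify a marginal before rotating it. Accordingly, define the Peetre-type functional
$$K_p(r)^2=\inf_{q\in\mathcal P}\big\{W_2(p,q)^2+r^2\mathcal S(q)^2\big\}\le\min\{\delta(p)^2,2r^2\}.\tag{2.2}$$
This is a convex problem over one-dimensional laws.

Let $\mu=U_\#\bigotimes p_j$ and $\nu=V_\#\bigotimes p'_j$, with columns $u_j,v_j$. A *matching* is a permutation $\pi$ together with signs $\epsilon_j$ such that the frames $(u_j)$ and $(\epsilon_jv_{\pi(j)})$ have the same orientation. Writing $-p$ for the reflection of $p$, put
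$$\Lambda^2=\min_{\text{matchings}}\sum_{j=1}^d\Big[W_2\big(p_j,\epsilon_jp'_{\pi(j)}\big)^2+K_{p_j}\big(|u_j-\epsilon_jv_{\pi(j)}|\big)^2\Big].$$

**Theorem 2.1** (Global distance formula). *For every $d$ and all $\mu,\nu\in\mathcal M_d$,*
$$W_2(\mu,\nu)\le\operatorname{dist}_{\mathcal M}(\mu,\nu)\lesssim\Lambda\lesssim W_2(\mu,\nu).$$

The first inequality is immediate. Section 3 proves the second. The third, which is the substantial one, is proved in Section 6.

## 3 SHORT PATHS INSIDE THE MODEL

**Lemma 3.1** (Rotation speed). *Let $q_j\in\mathcal P$ and $\Omega^T=-\Omega$. The curve $(e^{t\Omega})_\#\bigotimes q_j$ has squared speed $\lesssim\sum_{i,j}\Omega_{ij}^2\mathcal S(q_j)^2$.*

*Proof.* Let $(a_j,b_j)$ attain (2.1), viewed as functions of $x_j$. For a test function $\phi$, independence and antisymmetry give
$$\sum_{i\ne j}\Omega_{ij}\mathbb E[a_ib_j\partial_i\phi]=\sum_{i\ne j}\Omega_{ij}\mathbb E[a_ia_j\partial_j\partial_i\phi]=0.$$
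Hence, in the rotating frame, the velocity $\Omega x$ may be replaced by $v_i=\sum_j\Omega_{ij}(x_j-a_ib_j)$.

Letting $f\to1$ in (2.1) shows that $b_j$ is centered. Given $x_i$, the summands of $v_i$ are therefore independent and centered. Finally,
$$\|x_j-a_ib_j\|\le\|x_j-b_j\|+\|1-a_i\|\,\|b_j\|\le\mathcal S(q_j)+3\mathcal S(q_i).\qquad\square$$

To prove $\operatorname{dist}_{\mathcal M}\lesssim\Lambda$, relabel by an optimal matching and rotate so that $V=I$ and $\det U=1$. Write $U=e^\Omega$ with rotation angles in $[-\pi,\pi]$. Then $|\Omega x|\le\frac\pi2|(U-I)x|$ for every $x$.

Two standardized quantile functions have nonnegative inner product. Their normalized convex combinations join them within $\mathcal P$, with length at most $\pi/2$ times their distance. For any $q_j\in\mathcal P$, follow
$$U_\#\textstyle\bigotimes p_j\ \longrightarrow\ U_\#\bigotimes q_j\ \longrightarrow\ \bigotimes q_j\ \longrightarrow\ \bigotimes p'_j,$$
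moving all marginals simultaneously on the first and last legs. Apply Lemma 3.1 to the middle leg and optimize over the $q_j$.

## 4 GAUSSIAN RIGIDITY

Let $\mathbb R^n=\bigoplus_jE_j$ be an orthogonal decomposition with projections $P_j$. Let $\Pi$ be another orthogonal projection, and write $\Pi^\perp=I-\Pi$. Assume
$$P_j\Pi P_j=c_j^2P_j\quad\text{for every }j.$$
This is automatic when the $E_j$ are lines. Let $\delta_*(X_j)$ denote the $W_2$ distance from the law of $X_j$ to the set of possibly degenerate Gaussians on $E_j$.

**Theorem 4.1** (Dimension-free rigidity). *Let $X,V$ be square-integrable random vectors. Suppose the blocks $X_j=P_jX$ are independent, and $\Pi V$ is independent of $\Pi^\perp V$. Then*
$$\sum_j\min\{c_j^2,1-c_j^2\}\,\delta_*(X_j)^2\le10^4\,\|X-V\|^2.$$

*Proof mechanism.* Observe $X$ through Gaussian noise, and measure the dependence between its two projections that is revealed when the precision doubles. Different precision scales use orthogonal martingale increments of $X-V$, so their total is controlled by $\|X-V\|^2$. That total also controls the fluctuations of each block's posterior covariance. Appendix B gives the proof. □

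**Corollary 4.2** (Linear Kac–Bernstein stability). *Let $X_1,X_2$ be independent square-integrable vectors in $\mathbb R^n$. Suppose $(X_1+X_2,X_1-X_2)/\sqrt2$ is within $\varepsilon$ in $W_2$ of a pair of independent vectors. Then there are Gaussian vectors $G_1,G_2$ with a common covariance and $W_2(X_j,G_j)\lesssim\varepsilon$.*

*Proof.* Let $\Pi$ project onto the diagonal, so that $c_j^2=1/2$. Rotate the independent pair back to obtain $V=(V_1,V_2)$, whose blocks have a common covariance $\Sigma$. By Theorem 4.1, some Gaussian is within $C\varepsilon$ of both $X_j$ and $V_j$. Replacing two laws by Gaussians with the same means and covariances does not increase $W_2$ (Gelbrich, 1990). Hence that Gaussian is within $C\varepsilon$ of $\mathcal N(\mathbb EV_j,\Sigma)$. □

The linear order is optimal for every pair, since independent Gaussians with a common covariance have independent sum and difference.

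## 5 FROM A COUPLING TO A ROTATABLE MARGINAL

Rigidity controls $r\delta(p)$, which can be much smaller than $K_p(r)$. Small rotations need a further estimate.

Fix $0<\sigma\le\sigma_0$, where $\sigma_0\le1/4$ is a universal constant chosen in Appendix D. Let $c=\sqrt{1-\sigma^2}$ and $\sigma/2\le\sigma'\le\sigma$. Consider the following variables on one probability space:

- $G,Z\sim\gamma$ and a centered Gaussian $Z'$ of variance at most one, all independent;
- a centered variable $N$ with $\|N\|\le1$, such that $(Z,Z',N)$ is independent of $G$;
- an arbitrary square-integrable variable $Y$.

For $p\in\mathcal P$, put
$$X=T_p(G),\qquad S=cX+\sigma Z,\qquad D=N-\sigma'X,\qquad D^\circ=\frac{\sigma'c}{\sigma}Z+Z'-\sigma'X.$$
Let $\rho$ be the law of $S$, and let $\beta(y)=W_1(\operatorname{Law}(D\mid Y=y),\operatorname{Law}(D))$.

**Proposition 5.1** (One-dimensional repair). *Suppose that each of*
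$$\|S-Y\|,\qquad W_2(p,\rho),\qquad\sigma\delta(p),\qquad\sigma\|D-D^\circ\|,\qquad\|\beta(Y)\|\tag{5.1}$$
*is at most $e$. Then $K_p(\sigma)\lesssim e$. If $p$ is log-concave, there is also a locally Lipschitz $\tilde h$ with*
$$\|T_p-\mathrm{Id}-\tilde h\|_{L^2(\gamma)}+\sigma\|\tilde h'\|_{L^2(\gamma)}\lesssim e.\tag{5.2}$$

*Proof mechanism.* Stein's equation shows that $\rho$ is within $Ce/\sigma$ of $\gamma$ in Hellinger distance (Appendix D). This controls moderate oscillations of its quantile map. At a large gap, either the coupling carries mass across, which pays for closing the gap, or the tail beyond it is correlated with $D$, which pays for leaving it open (Appendix E). □

The next lemma makes the last error in (5.1) summable over coordinates. It is proved in Appendix C.

**Lemma 5.2** (A nonlinear Bessel inequality). *Let $Y,\Delta$ be square-integrable vectors in $\mathbb R^d$, with the coordinates of $Y$ independent. Let $A\subset\{1,\dots,d\}$. For $i\in A$, let $w_i$ be a unit vector supported outside $A$, and set*
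$$D_i=w_i\cdot(Y+\Delta),\qquad\beta_i(y)=W_1(\operatorname{Law}(D_i\mid Y_i=y),\operatorname{Law}(D_i)).$$
*Then $\sum_{i\in A}\|\beta_i(Y_i)\|^2\le4\|\Delta\|^2$.*

## 6 THE LOWER BOUND AND THE HILBERT CHART

### 6.1 Completing the proof of Theorem 2.1

Rotate so that $V=I$, and put $\varepsilon=W_2(\mu,\nu)$. Couple $X\sim\bigotimes p_j$ and $Y\sim\bigotimes p'_j$ so that $\Delta=UX-Y$ has norm $\varepsilon$. Realize $X_j=T_{p_j}(G_j)$ for a standard Gaussian vector $G$. Write $\delta_j=\delta(p_j)$ and $\delta'_j=\delta(p'_j)$. Comparing means and standard deviations gives $\delta_j\le2\delta_*(X_j)$.

**Mixed coordinates.** For $A\subset\{1,\dots,d\}$, let $\Pi=U^T\operatorname{diag}(1_A)U$. Theorem 4.1, applied to $X$ and $U^TY$, gives
$$\sum_j\Pi_{jj}(1-\Pi_{jj})\delta_j^2\lesssim\varepsilon^2.\tag{6.1}$$
For uniformly random $A$, the weight has mean $\frac14(1-\sum_iU_{ij}^4)$. Averaging, and then exchanging the two laws, yields
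$$\sum_j(1-\max_iU_{ij}^2)\delta_j^2+\sum_i(1-\max_jU_{ij}^2)\delta_i'^2\lesssim\varepsilon^2.\tag{6.2}$$

Entries with $U_{ij}^2\ge1-\sigma_0^2$ lie in distinct rows and columns. Permute and reflect the coordinates of $Y$ to make these entries diagonal and positive. Call their indices *aligned*. Let $r_j$ be the norm of column $j$ of $U-I$. For aligned $j$, put $\sigma_j^2=1-U_{jj}^2$, so that $r_j^2\le2\sigma_j^2$. By (6.2),
$$\sum_{j\text{ not aligned}}(\delta_j^2+\delta_j'^2)+\sum_jr_j^2(\delta_j^2+\delta_j'^2)\lesssim\varepsilon^2.\tag{6.3}$$
By (2.2), the $j$th summand of $\Lambda^2$ is $\lesssim\delta_j^2+\delta_j'^2$ for either sign. This handles the indices that are not aligned.

**Aligned marginals.** Fix an aligned $i$, and write $c=U_{ii}$ and $\sigma=\sigma_i$. Set
$$S=cX_i+\sum_{k\ne i}U_{ik}G_k=cX_i+\sigma Z.$$
Its law is $\mathsf P_tp_i$, where $\mathsf P$ is the Ornstein–Uhlenbeck semigroup and $t=-\log c$. The variables $X_k-G_k$ are independent and centered, so
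$$\|S-Y_i\|\le e_i:=\|\Delta_i\|+\Big(\sum_{k\ne i}U_{ik}^2\delta_k^2\Big)^{1/2}.$$
By (6.3), $\sum e_i^2\lesssim\varepsilon^2$. Exchanging the laws gives $W_2(\mathsf P_tp'_i,p_i)\le e'_i$ with $\sum e_i'^2\lesssim\varepsilon^2$. Contraction then gives $W_2(\mathsf P_{2t}p_i,p_i)\le e_i+e'_i$. By (A.1),
$$W_2(p_i,\mathsf P_tp_i)\le2(e_i+e'_i),\qquad W_2(p_i,p'_i)\le3(e_i+e'_i).\tag{6.4}$$

**Aligned angles.** Assume $\sigma>0$, since $K_p(0)=0$. Call $A$ *favorable for $i$* if $i\in A$ and
$$\sigma'^2:=\Pi^\perp_{ii}=\sum_{k\notin A}U_{ki}^2\ge\sigma^2/2.$$
By symmetry, a uniformly random $A$ is favorable with probability at least $1/4$. For such $A$, define
$$D=-\frac1{\sigma'}\sum_{k\notin A}U_{ki}(Y_k+\Delta_k)=-\frac{(\Pi^\perp X)_i}{\sigma'}=N-\sigma'X_i.$$
Here $N$ is a linear form in $(X_k)_{k\ne i}$ of variance $1-\sigma'^2$.

Obtain $D^\circ$ by replacing those $X_k$ by $G_k$. Since $\Pi^\perp$ annihilates row $i$ of $U$, the Gaussian replacing $N$ has covariance $\sigma'c/\sigma$ with $Z$. We are therefore in the setting of Section 5, with $Y=Y_i$. Moreover,
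$$\sigma^2\|D-D^\circ\|^2\le2\sum_{k\ne i}\Pi_{ik}^2\delta_k^2,\qquad\sum_{i\ne k}\Pi_{ik}^2=\Pi_{kk}(1-\Pi_{kk}).$$

Fix $A$ and sum over the aligned $i$ for which it is favorable. By the bound on $e_i$, (6.1), (6.3), (6.4) and Lemma 5.2, the squares of all five errors in (5.1) sum to $O(\varepsilon^2)$. Apply Proposition 5.1 and average over $A$:
$$\sum_{i\text{ aligned}}K_{p_i}(r_i)^2\le2\sum_{i\text{ aligned}}K_{p_i}(\sigma_i)^2\lesssim\varepsilon^2.$$

**Orientation.** If $\det U=1$, the proof is complete. Otherwise $-1$ is an eigenvalue of $U$, so $\sum r_j^2\ge4$. By (6.3), some $j$ has $\delta_j^2+\delta_j'^2\lesssim\varepsilon^2$. Reversing its sign corrects the orientation and changes only the $j$th summand, which remains $O(\varepsilon^2)$. □

### 6.2 A chart through the Gaussian strata

The Brenier map from $\gamma^{\otimes d}$ to $\mu=U_\#\bigotimes p_j$ is $\mathcal T_\mu(x)=\sum_jT_{p_j}(u_j\cdot x)u_j$.

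**Corollary 6.1** (Global Hilbert chart). *If $\mu,\nu\in\mathcal M_d$ and the factors of $\mu$ are log-concave, then*
$$W_2(\mu,\nu)\le\|\mathcal T_\mu-\mathcal T_\nu\|_{L^2(\gamma^{\otimes d})}\lesssim W_2(\mu,\nu).$$

*Proof.* The two maps define a coupling, which gives the first inequality. For the second, use the coordinates above, before the orientation correction. Let $h$ and $g$ act coordinatewise by $T_{p_j}-\mathrm{Id}$ and $T_{p'_j}-\mathrm{Id}$. Then
$$(\mathcal T_\mu-\mathcal T_\nu)(G)=(U-I)h(U^TG)+[h(U^TG)-h(G)]+(h-g)(G).$$
The outer terms have squared norms $\sum r_j^2\delta_j^2$ and $\sum W_2(p_j,p'_j)^2$, both $O(\varepsilon^2)$.

Coordinate $j$ of the middle term has norm at most $2\delta_j$, which suffices if $j$ is not aligned. If $j$ is aligned, use (5.2). For jointly Gaussian standard variables $\xi,\xi'$ of correlation $c$, Hermite expansion gives
$$\|\tilde h(\xi)-\tilde h(\xi')\|^2\le2(1-c)\|\tilde h'\|^2\le2\sigma^2\|\tilde h'\|^2.$$
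Sum and average over $A$ as before. □

Some hypothesis is necessary here. Rotating two independent signs by a small angle $\theta$ costs at most $\sqrt2\,\theta$ in $W_2$, but changes the Brenier map by order $\sqrt\theta$.

## 7 SCOPE, COMPARISON, AND CONCLUSION

The closest work is the infinitesimal calculation of Anonymous (2027). Chen & Li (2020) point out that Wasserstein statistical manifolds are generally not totally geodesic, with Gaussian families as an exception. Theorem 2.1 gives a uniform substitute for an infinite-dimensional singular model. Laplante et al. (2026) and Jha et al. (2026) identify the frame by maximizing a Wasserstein non-Gaussianity contrast, which is a different problem from estimating the distance between two members of the model.

Stability of independence characterizations is classical. Gabovich (1976) obtained iterated-logarithmic rates in the Lévy metric. Mahvari & Kramer (2023), extending work of Klebanov and Yanushkyavichyus, obtained linear bounds for characteristic functions with dimension-dependent constants.

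Courtade et al. (2018) and Eldan & Mikulincer (2020) proved stability of the entropy power inequality under log-concavity assumptions. The former also showed that a small entropy deficit does not imply $W_2$ closeness in general. Ammari & Figalli (2026) treat Brascamp–Lieb deficits in Hellinger distance. Theorem 4.1 has $W_2$ in both hypothesis and conclusion, and needs no regularity.

For general bounded targets, Brenier maps from a log-concave source have optimal Hölder exponent $1/3$, with dimension-dependent constants (Wang & Wang, 2026). Linear bounds are known when one map is bi-Lipschitz (Manole et al., 2024). Corollary 6.1 includes uniform and exponential factors, whose maps are not bi-Lipschitz.

Several ingredients are borrowed. Comparing a martingale with the Gaussian obtained by averaging its diffusion coefficient follows Eldan et al. (2020). Covariance processes also drive the argument of Eldan & Mikulincer (2020). The Hermite projection step in Appendix B is in the tradition of Brown (1982). The dyadic cutoffs in Appendix E follow the capacity approach to Hardy inequalities.

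We have not optimized the constants or treated non-orthogonal mixing. Equivalence of distances also does not exclude spurious stationary points of a loss. It does show that, on rotated products, leaving the model saves at most a constant factor in transport distance, even where the pullback changes rank.

## A STANDARD TOOLS AND NOTATION

Auxiliary symbols are local to each appendix. Besides the $L^2$ Hardy and Hardy–Littlewood inequalities, we use the following facts.

**(I) Information derivative** (Palomar & Verdú, 2006). Let $x$ be a square-integrable random vector, $H_\lambda$ a $C^1$ matrix curve, $A=H_\lambda x$, and $\xi$ an independent standard Gaussian. Then
$$\partial_\lambda I(A;A+\xi)=\mathbb E\big[\dot A\cdot(A-\mathbb E[A\mid A+\xi])\big].$$

**(F) Filtering** (Liptser & Shiryaev, 2001). Observe a square-integrable $X$ through $O_t=tX+B_t$, with $B$ an independent Brownian motion. The posterior mean $m_t$ and covariance $\Gamma_t$ are functions of $O_t$. For a Brownian motion $\widehat B$ in the observation filtration,
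$$dO_t=m_t\,dt+d\widehat B_t,\qquad dm_t=\Gamma_t\,d\widehat B_t,\qquad X=\mathbb EX+\int_0^\infty\Gamma_t\,d\widehat B_t.$$
Comparison with the estimator $O_t/t$ gives $\mathbb E\Gamma_t\preceq I/t$. Also $\mathbb E[m_tB_t^T]=\mathbb E[XO_t^T]-t\,\mathbb E[m_tm_t^T]=t\,\mathbb E\Gamma_t$.

**(O) Ornstein–Uhlenbeck flow** (Ambrosio et al., 2008, Chapter 11). The semigroup $\mathsf P_s$ contracts $W_2$. Let $\mathrm{Ent}$ and $\mathcal I$ be entropy and Fisher information relative to $\gamma$. Along the flow, $\partial_s\mathrm{Ent}=-\mathcal I$, the function $\mathcal I$ is nonincreasing, and
$$\tfrac12\partial_sW_2(\mathsf P_sp,q)^2\le\mathrm{Ent}(q)-\mathrm{Ent}(\mathsf P_sp).$$
Consequently,
$$W_2(p,\mathsf P_tp)\le2W_2(p,\mathsf P_{2t}p),\qquad t^2\mathcal I(\mathsf P_tp)\le W_2(p,\mathsf P_tp)^2.\tag{A.1}$$
For the first bound, the distance to $q=\mathsf P_{2t}p$ is nonincreasing on $[0,2t]$; now use the triangle inequality. For the second, take $q=\mathsf P_tp$ and integrate, using $\mathrm{Ent}(\mathsf P_sp)-\mathrm{Ent}(q)\ge(t-s)\mathcal I(q)$.

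**(S) Stein's equation** (Chen et al., 2011). If $k$ is bounded and $\int k\,d\gamma=0$, then $f'-xf=k$ has a solution with $|f|+|f'|\lesssim\sup|k|$. Hermite expansion gives $\int(f^2+f'^2)\,d\gamma=\int k^2\,d\gamma$.

**(C) Contraction** (Meir & Zhang, 2003). If $|\phi_i(z)-\phi_i(z')|\le|\psi_i(z)-\psi_i(z')|$, then for independent uniform signs and any function $a$,
$$\mathbb E\sup_z\Big\{a(z)+\sum\epsilon_i\phi_i(z)\Big\}\le\mathbb E\sup_z\Big\{a(z)+\sum\epsilon_i\psi_i(z)\Big\}.$$

**(L) Log-concavity** (Bobkov, 1999). A log-concave density on $\mathbb R$ with variance one and distribution function $F$ is $\gtrsim\min\{F,1-F\}$.

## B PROOF OF GAUSSIAN RIGIDITY

Observe $O_t=tX+B_t$, with $B$ independent of $(X,V)$. Let $\mathcal F_{u,v}$ be generated by $\Pi O$ up to time $u$ and $\Pi^\perp O$ up to time $v$. Put $m_{u,v}=\mathbb E[X\mid\mathcal F_{u,v}]$. For $r<t$, define
$$Q_{r,t}=m_{t,t}-\Pi m_{t,r}-\Pi^\perp m_{r,t},\qquad R_{r,t}=\Pi m_{r,t}+\Pi^\perp m_{t,r}-m_{r,r}.$$

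### B.1 Transport controls dependence at all scales

We first prove
$$\int_0^\infty\frac{dr}{r^2}\int_r^{2r}\|Q_{r,t}\|^2\,dt\le22\|X-V\|^2.\tag{B.1}$$
Let $\Delta=X-V$, and make the preceding definitions for $X^\lambda=V+\lambda\Delta$. With $i(u,v)=I(X^\lambda;\mathcal F_{u,v})$, set
$$\Phi(\lambda,r,t)=i(t,r)+i(r,t)-i(t,t)-i(r,r).$$
At $\lambda=0$, independence makes $i(u,v)$ a function of $u$ plus a function of $v$. Hence $\Phi(0,r,t)=0$.

Apply (I) to $A=(\sqrt u\,\Pi+\sqrt v\,\Pi^\perp)X^\lambda$. Writing $z=X^\lambda-m_{u,v}$, we get
$$\partial_ui=\tfrac12\|\Pi z\|^2,\qquad\partial_vi=\tfrac12\|\Pi^\perp z\|^2,\qquad\partial_\lambda i=\mathbb E[\Delta\cdot(u\Pi+v\Pi^\perp)z].$$
Combining the four terms and using Pythagoras,
$$\partial_t\Phi=\tfrac12\|Q\|^2,\qquad\partial_r\Phi=-\tfrac12\|R\|^2,\qquad\partial_\lambda\Phi=\mathbb E[\Delta\cdot(tQ-rR)].$$

Both $Q$ and $R$ are $\mathcal F_{t,t}$-measurable and centered given $\mathcal F_{r,r}$. Put $w_\lambda(s)=\|\mathbb E[\Delta\mid\mathcal F_{s,s}]\|^2$, which is nondecreasing and at most $\|\Delta\|^2$. Then
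$$|\partial_\lambda\Phi|\le\sqrt{w_\lambda(t)-w_\lambda(r)}\,\big(t\|Q\|+r\|R\|\big).$$

Now shrink the window as $\lambda$ runs from $0$ to $1$, taking $r=s(1+\lambda)/2$ and $t=s(3-\lambda)$. Completing two squares gives
$$\frac{d\Phi}{d\lambda}=\partial_\lambda\Phi-\frac s2\|Q\|^2-\frac s4\|R\|^2\le6s\,\big(w_\lambda(t)-w_\lambda(r)\big).$$
Since $t/r\le6$, we have $\int_0^\infty(w_\lambda(t)-w_\lambda(r))\,ds/s\le\|\Delta\|^2\log6$. Therefore
$$\int_0^\infty\Phi(1,s,2s)\,\frac{ds}{s^2}\le11\|\Delta\|^2.$$
Finally, $\Phi(1,r,2r)=\frac12\int_r^{2r}\|Q_{r,t}\|^2dt$. This proves (B.1).

### B.2 Dependence controls covariance fluctuations

Return to $X$, and write $m_t=m_{t,t}$. Superscript $j$ denotes the $j$th block. By independence, $m_t^j$ and $\Gamma_t^j$ depend only on $O_t^j$. Put
$$v_j(u)=\mathbb E|\Gamma_u^j-\mathbb E\Gamma_u^j|_{\rm HS}^2.$$
Replacing $\Gamma^j$ by its mean in (F) produces a Gaussian. Hence
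$$\delta_*(X_j)^2\le\int_0^\infty v_j(u)\,du.\tag{B.2}$$

Fix $j$ with $1/2\le c^2:=c_j^2<1$, and let $\sigma^2=1-c^2$. For $r<t\le2r$, put $s=r+c^2(t-r)$. We claim that
$$\|P_j\Pi Q_{r,t}\|^2\ge\frac1{96}\int_s^tv_j(u)\,du.\tag{B.3}$$

**Reduction to one block.** Let $\omega=\sigma/c$ and $\Theta=P_j\Pi(I-P_j)/(c\sigma)$. Direct multiplication gives
$$\Theta\Theta^T=P_j,\qquad\Pi\Theta^T=\omega\Pi P_j.$$
Thus $\xi=B_t^j-B_r^j$ and $\zeta=\Theta(B_t-B_r)$ are independent Gaussians on $E_j$, each with covariance $(t-r)I$. Moreover,
$$\Pi(O_t-O_r)=\Pi\big(O_t^j-O_r^j+\omega\zeta\big)+\text{remainder},$$
where the remainder and $(I-P_j)O_r$ are jointly independent of $(X_j,B^j,\zeta)$.

The estimator $m_{t,r}$ is a function of $O_r$ and $\Pi(O_t-O_r)$. Conditioning $P_j\Pi Q$ on $(X_j,B^j,\zeta)$ therefore gives $c^2N$, where, for some function $g$,
$$N=m_t^j+k(\zeta)-g\big(O_r^j,\ O_t^j-O_r^j+\omega\zeta\big),\qquad k(\zeta)=\omega\,\mathbb E[\Theta m_t\mid\zeta].$$
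In particular, $\|P_j\Pi Q\|\ge\|N\|/2$.

By (F) and Gaussian conditioning, $\mathbb E[m_t(B_t-B_r)^T]=(t-r)\mathbb E\Gamma_t$. Hence the linear Hermite part of $k$ is $\omega M\zeta$, with
$$M=\Theta(\mathbb E\Gamma_t)\Theta^T,\qquad0\preceq M\preceq I/t.$$

**Removing the nonlinear part.** Given $X_j$ and $B_r^j$, we can write $N=F(\xi)+k(\zeta)-\tilde g(c\xi+\sigma\zeta)$. Let subscript $2$ denote projection onto Hermite degrees at least two. The projection of $F_2+k_2$ onto functions of $c\xi+\sigma\zeta$ has norm at most $c^2\|F_2\|+\sigma^2\|k_2\|$. Conditionally, therefore,
$$\|N\|^2\ge\|F_2\|^2+\|k_2\|^2-\big(c^2\|F_2\|+\sigma^2\|k_2\|\big)^2\ge c^2\|k_2\|^2.$$
After averaging, this gives $\|N-k_2(\zeta)\|\le(1+\sqrt2)\|N\|$.

**A Brownian bridge.** The variable
$$\zeta^*=\frac{O_s^j-O_r^j-c^2(O_t^j-O_r^j)}{c\sigma}$$
is a normalized Brownian bridge value. It has the law of $\zeta$ and is independent of $(X_j,B_r^j,B_t^j)$. We may substitute it for $\zeta$ without changing the law of $N-k_2(\zeta)$.

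After this substitution, $O_t^j-O_r^j+\omega\zeta^*=(O_s^j-O_r^j)/c^2$. Thus $N-k_2$ equals $m_t^j-MO_t^j$ plus a variable determined by the observations up to time $s$. By (F), the martingale $O_u^j+(t-u)m_u^j$ has diffusion coefficient $I+(t-u)\Gamma_u^j$. Itô's isometry gives
$$\|N-k_2\|^2\ge\int_s^t\mathbb E\big|(I-(t-u)M)\Gamma_u^j-M\big|_{\rm HS}^2\,du\ge\frac14\int_s^tv_j(u)\,du.$$
The last step subtracts the mean and uses $I-(t-u)M\succeq(u/t)I\succeq I/2$. Since $(1+\sqrt2)^2<6$, this proves (B.3).

**Summation.** Substituting $t=r(1+x)$ and using Fubini,
$$\int_0^\infty\frac{dr}{r^2}\int_r^{2r}dt\int_s^tv_j=\int_0^1\log\frac{1+x}{1+c^2x}\,dx\int_0^\infty v_j\ge0.3\,\sigma^2\int_0^\infty v_j.$$
Here the logarithm is at least $\sigma^2x/(1+x)$, and $1-\log2>0.3$.

For $0<c_j^2<1/2$, use $\Pi^\perp$ instead of $\Pi$. Blocks with $c_j^2\in\{0,1\}$ have zero weight. The left sides of (B.3) sum to at most $\|Q\|^2$. Now (B.1) and (B.2) prove Theorem 4.1, because $22\cdot96/0.3<10^4$. □

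## C PROOF OF THE NONLINEAR BESSEL INEQUALITY

Choose a 1-Lipschitz function $g_i(y,\cdot)$, vanishing at zero, that attains the dual formula for $\beta_i(y)$. A jointly measurable choice is obtained by integrating the sign of the difference of the two distribution functions.

Let $Y^*$ be a copy of $Y$ independent of everything else, and define
$$\phi_i(x)=\beta_i(Y_i)g_i(Y_i,x)-\beta_i(Y_i^*)g_i(Y_i^*,x).$$
Then $\mathbb E\phi_i(D_i)=\|\beta_i(Y_i)\|^2<\infty$. The function $\phi_i$ is Lipschitz with constant $\ell_i=\beta_i(Y_i)+\beta_i(Y_i^*)$.

Exchanging $Y_i$ and $Y_i^*$ for $i\in A$ reverses the sign of $\phi_i$ and changes no $w_k\cdot Y$. Write $\Sigma=\sum_{i\in A}\|\beta_i(Y_i)\|^2$. By this symmetry and (C),
$$\begin{aligned}\Sigma-2\|\Delta\|^2&\le\mathbb E\sup_z\Big\{\sum_i\epsilon_i\phi_i(w_i\cdot(Y+z))-2|z|^2\Big\}\\&\le\mathbb E\sup_z\Big\{\sum_i\epsilon_i\ell_i\,w_i\cdot z-2|z|^2\Big\}=\frac18\sum_i\mathbb E\ell_i^2\le\frac\Sigma2.\qquad\square\end{aligned}$$

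## D THE HELLINGER ESTIMATE

Assume the hypotheses of Proposition 5.1, and put $\tau=e/\sigma$. Let $\varphi$ be the Gaussian density, and define
$$\eta=\frac{d\rho}{d\gamma},\qquad u=\sqrt\eta-1,\qquad H=\|u\|_\gamma,$$
where $\|\cdot\|_\gamma$ is the $L^2(\gamma)$ norm. Since $\eta\le2+2u^2$, every bounded $m\ge0$ satisfies
$$\int m\,d\rho\le2\int m\,d\gamma+2H^2\sup m.\tag{D.1}$$

**Lemma D.1.** *If $\sigma_0$ is sufficiently small, then $H\lesssim\tau$.*

*Proof.* **The far region.** We have $\rho=\mathsf P_tp$ with $t\ge\sigma^2/2$. By (A.1), $\|u'\|_\gamma^2=\mathcal I(\rho)/4\le\tau^2/\sigma^2$. Gaussian integration by parts gives $\|xu\|_\gamma^2\le2\|u\|_\gamma^2+4\|u'\|_\gamma^2$. Hence
$$\|u1_{|x|\ge1/\sigma}\|_\gamma\le2(\sigma H+\tau).\tag{D.2}$$

**The test function.** Let $k$ be $(\eta-1)/(\eta+1)$ minus its $\gamma$-mean. Then
$$|k|\le2,\qquad\|k\|_\gamma^2\le2H^2,\qquad\int k\,d\rho=\int\frac{(\eta-1)^2}{\eta+1}\,d\gamma\ge H^2.$$
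Multiply the solution in (S) by a $\sigma$-Lipschitz cutoff that equals one on $|x|\le1/\sigma$ and zero on $|x|\ge2/\sigma$. The resulting $f$ satisfies
$$|f|+|f'|\lesssim1,\qquad\|f\|_\gamma+\|f'\|_\gamma\lesssim H.$$
The error $k-(f'-xf)$ is uniformly bounded and supported in $|x|\ge1/\sigma$. It has $\gamma$-mean zero and $L^2(\gamma)$ norm $O(H)$. Integrating it against $\eta-1=2u+u^2$ and using (D.2) gives
$$H^2\le\int(f'-xf)\,d\rho+CH(\sigma H+\tau).\tag{D.3}$$

**A maximal bound.** Put
$$R=2(2+|Z|+|Z'|),\qquad W=R\sup_{0<|z|\le\sigma R}\frac{|f(S+z)-f(S)|}{|z|}.$$
We claim that $\|W\|\lesssim H$. Let $\mathsf M$ be the uncentered Hardy–Littlewood maximal operator, and set $F=\min\{1,\varphi^{-1/2}\mathsf M(f'\varphi^{1/2})\}$. Then $\|F\|_\gamma\lesssim H$.

If $y\in\operatorname{supp}f$ and $|x-y|\le\sigma R$, then $\varphi(x)/\varphi(y)\le\exp(2R)$. Thus $W\lesssim R\exp(R)F(S)$. Also $W=0$ unless $\sigma|S|\le2+\sigma^2R$. Since $8\sigma^2\le1$,
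$$W^2\lesssim\exp(8|Z|+8|Z'|)\,m(S),\qquad m(x)=\exp(-8\sigma|x|)F(x)^2.$$
The variable $Z'$ is independent of $(S,Z)$, and tilting by $\exp(\pm8Z)$ shifts $S$ by $\pm8\sigma$. By (D.1),
$$\mathbb EW^2\lesssim\sum_\pm\int m(x\pm8\sigma)\,d\rho\lesssim\int m(x)\exp(8\sigma|x|)\,d\gamma+H^2\lesssim H^2.$$

**Using the coupling.** We can write $D^\circ=(\sigma'/c)(Z/\sigma-S)+Z'$. Integration by parts in $Z$ gives
$$\frac{\sigma'}c\int(f'-xf)\,d\rho=\mathbb E[D^\circ f(S)].$$
Since $D^\circ-D$ is centered and independent of $X$, the right side equals
$$\mathbb E[D^\circ(f(S)-f(Y))]+\mathbb E[(D^\circ-D)(f(Y)-f(cX))]+\mathbb E[Df(Y)].$$

Let $z=|S-Y|$. If $f(S)\ne f(Y)$, then $|S|\le2/\sigma+z$, so $|D^\circ|\le R+z$. Separating the cases $z\le\sigma R$ and $z>\sigma R$ gives
$$|D^\circ|\,|f(S)-f(Y)|\lesssim Wz+z^2/\sigma.$$
The first term is therefore $O(eH+e^2/\sigma)$.

For the second term, $|f(Y)-f(cX)|\lesssim z+\sigma W$, which gives $O(\tau(e+\sigma H))$. For the third, $|\mathbb E[D\mid Y]|\le\beta(Y)$ and (D.1) give $O(e(H+e))$.

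Substituting into (D.3) yields $H^2\lesssim\tau H+\tau^2+\sigma H^2$. Choose $\sigma_0$ small enough to absorb the last term. □

## E CONSTRUCTING THE ROTATABLE MARGINAL

Keep $\tau,\eta,u,H$ from Appendix D. The map $T=T_\rho$ is a smooth increasing diffeomorphism. Write
$$\alpha=T^{-1},\qquad h=T-\mathrm{Id},\qquad b(x)=1+|x|,\qquad s(x)=\gamma((|x|,\infty)).$$
Recall that $\varphi\asymp bs$.

### E.1 Quantile errors

Define $\theta(a)=\min\{1,\ |\alpha'(a)-1|+b(a)|\alpha(a)-a|\}$. We claim that
$$\int\theta^2\,d(\gamma+\rho)\lesssim H^2\lesssim\tau^2.\tag{E.1}$$
By symmetry, consider $a\ge0$. Let $m(a)$ be the $\gamma$-average of $|\eta-1|$ over $(a,\infty)$.

Suppose $m(a)\le1/2$. The Gaussian upper tails at $\alpha(a)$ and $a$ then have ratio in $[1-m,1+m]$, and $\alpha(a)\ge-1$. The Gaussian hazard rate is $\gtrsim2+x$ on $[-1,\infty)$, so $b(a)|\alpha(a)-a|\lesssim m(a)$. It follows that
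$$\alpha'=\eta\,\varphi/\varphi(\alpha)=\eta\exp(O(m)).$$
Thus in all cases $\theta\lesssim|u|+\min\{1,m\}$.

Now $m$ is at most twice the tail average of $|u|$, plus $H^2/s$. Hardy's inequality in the variable $s$ controls the first part. For the second, $\int_0^1\min\{1,H^2/s\}^2ds\le2H^2$. This bounds the $\gamma$-integral in (E.1), and (D.1) bounds the $\rho$-integral.

### E.2 Cells and tiles

For $k\ge1$, define the *cells*
$$I_k^\pm=\{x:\pm x\ge0,\ 2^{-k-1}\le s(x)\le2^{-k}\}.$$
Their lengths decrease with $k$ and are $\asymp k^{-1/2}$. On each cell, $b\asymp\sqrt k$ and $\varphi$ varies by a bounded factor.

Divide each cell $I$ into equal *tiles* with length between $\frac\kappa2\min\{\sigma,|I|\}$ and $\kappa\min\{\sigma,|I|\}$. The small universal constant $\kappa$ is fixed in Lemma E.2. For a tile $J$ and $x\in J$,
$$\gamma(J)\lesssim\kappa\,s(x)\min\{\sigma b(x),1\}.\tag{E.2}$$
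Write $V_J=\int_J|h'|\le|J|+|TJ|$. We distinguish three types of tile.

- $J$ is *short* if $|TJ|\le\sigma$.
- $J$ is *crossed* if it is not short and, with probability at least $\gamma(J)$, the segment between $S$ and $Y$ covers at least a third of $TJ$.
- Otherwise $J$ is *blocked*.

A cell containing a blocked tile is *cut*.

**Lemma E.1.** $\sum_{J\text{ not blocked}}\gamma(J)V_J^2\lesssim e^2$.

*Proof.* The intervals $TJ$ have disjoint interiors. Hence
$$\sum_{J\text{ crossed}}\gamma(J)|TJ|^2\le9\|S-Y\|^2.$$
This handles crossed tiles, for which $V_J\le2|TJ|$.

For a short tile, let $A_J=\int_{TJ}\theta^2\,d(\gamma+\rho)$. By (E.1), it suffices to prove $\gamma(J)V_J^2\lesssim\sigma^2A_J$. Since $V_J\le2\sigma$, this holds whenever $A_J\gtrsim\gamma(J)$. In particular, it holds if $\theta\equiv1$ on $TJ$.

Otherwise choose $a\in TJ$ with $\theta(a)<1$. The values of $\varphi$ within distance $3|J|$ of $a$ are then comparable to its values on $J$.

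If $|TJ|>3|J|$, choose an interval $J'\subset TJ$ of length $3|J|$ containing $a$. Then $\int_{J'}\theta\ge\int_{J'}(1-\alpha')\ge2|J|$, so again $A_J\gtrsim\gamma(J)$.

If $|TJ|\le3|J|$, then
$$V_J=\int_{TJ}|1-\alpha'|\le\int_{TJ}\theta\,(1+\alpha').$$
Since $\int_{TJ}(1+\alpha')\le4|J|$ and $d\rho=\varphi(\alpha)\alpha'\,da$, Cauchy–Schwarz gives $\gamma(J)V_J^2\lesssim|J|^2A_J\le\sigma^2A_J$. □

**Lemma E.2.** *For sufficiently small $\kappa$, $\sum_{I_k^\pm\text{ cut}}k2^{-k}\lesssim\tau^2$.*

*Proof.* All implicit constants in this proof are independent of $\kappa$. Let $J\subset I_k^+$ be blocked; the negative side is symmetric. Fix $x\in J$, and abbreviate $b=b(x)$ and $s=s(x)$.

Choose $a$ in the middle third of $TJ$ at which the density satisfies $\rho(a)\le3\gamma(J)/\sigma$. Consider the events
$$E_S=\{S>a\},\qquad E_Y=\{Y>a\},\qquad E_X=\{cX>a\}.$$
On $E_S\triangle E_Y$, either $S\in TJ$ or the segment covers a third of $TJ$. Thus $\mathbb P(E_S\triangle E_Y)\le2\gamma(J)$. The Gaussian Mills bound gives
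$$\mathbb P(E_S\triangle E_X)\le\sqrt{\pi/2}\;\mathbb E\,\varphi\Big(\frac{a-cX}\sigma\Big)=\sqrt{\pi/2}\;\sigma\rho(a)\le4\gamma(J).$$
Also $|\mathbb P(E_S)-s|\le\gamma(J)$. By (E.2), all three events have probability $(1+O(\kappa))s$, which is at most $2s$ for small $\kappa$. Up to a null set, $E_X=\{G>x'\}$ with $|x'-x|\lesssim\kappa$.

Let $g$ be truncation to $[-2-2\sigma b,\,2+2\sigma b]$. Since $g$ is 1-Lipschitz, (E.2) gives
$$|\operatorname{Cov}(g(D),1_{E_X})|\le\mathbb E[\beta(Y);E_Y]+C\kappa\sigma bs.\tag{E.3}$$

For a lower bound, put $\bar g(y)=\mathbb Eg(N-\sigma'y)$. This function is nonincreasing. By Chebyshev's inequality, $-\bar g'\ge3\sigma'/4\ge3\sigma/8$ almost everywhere on $[-2b,2b]$. Let $\chi$ be truncation to that interval. Nondecreasing functions of $X$ have nonnegative covariance, so
$$\begin{aligned}-\operatorname{Cov}(g(D),1_{E_X})&\ge\tfrac{3\sigma}8\operatorname{Cov}(\chi(X),1_{E_X})\\&\ge\tfrac{3\sigma}8\Big(\mathbb E[\chi(G);G>x']-\mathbb E[|X-G|;E_X]-2s\,\mathbb E|X-G|\Big).\end{aligned}\tag{E.4}$$
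The first expectation is $\gtrsim bs$. Indeed, it is at least $\mathbb P(G>1)$ if $|x'|\le1$, and at least $x'\mathbb P(G>x')$ if $x'>1$.

Put $B=\beta(Y)+\sigma|X-G|$, so that $\|B\|\le2e$. Let $\bar B(t)$ be the average over $(0,t)$ of the decreasing rearrangement of $B$. Then $\mathbb EB\le\bar B(2s)$, and $\mathbb E[B;E]\le2s\bar B(2s)$ whenever $\mathbb P(E)\le2s$. Combining (E.3) and (E.4),
$$\sigma bs\lesssim s\bar B(2s)+\kappa\sigma bs.$$
Fix $\kappa$ small enough to absorb the last term. Every cut cell then satisfies $\sigma\sqrt k\lesssim\bar B(2^{-k})$. By Hardy's inequality,
$$\sigma^2\sum_{\rm cut}k2^{-k}\lesssim\sum_k2^{-k}\bar B(2^{-k})^2\lesssim\int_0^1\bar B^2\lesssim e^2.\qquad\square$$

### E.3 Proof of Proposition 5.1

Call a cell *inner* if its length is at least $\sigma$, and *outer* otherwise. Define $\tilde h$ as follows.

- On cut cells, set $\tilde h=h$.
- On uncut inner cells, interpolate $h$ linearly between tile endpoints.
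- On each maximal run of uncut outer cells, let $\tilde h$ be constant, equal to the value of $h$ at the endpoint nearest zero.

Then $\tilde h$ is Lipschitz on each maximal run of uncut cells.

On an uncut inner tile, $|h-\tilde h|+\sigma|\tilde h'|\lesssim V_J$. An outer cell has boundedly many tiles, each of mass comparable to that of the cell. Let $V_l$ be the variation of $h$ on the cell of index $l$ in an outer run. On the cell of index $k$ in that run,
$$|h-\tilde h|^2\le\Big(\sum_{l\le k}V_l\Big)^2\lesssim\sum_{l\le k}2^{(k-l)/2}V_l^2,$$
where the sums are over the run. Multiply by $2^{-k}$ and sum. Lemma E.1 gives
$$\|h-\tilde h\|_\gamma+\sigma\|\tilde h'1_{\rm uncut}\|_\gamma\lesssim e.\tag{E.5}$$

Let $\psi$ be continuous and affine on each cell, equal to zero at the endpoints of cut cells and to one at all other cell endpoints. It differs from one only on cut cells and their neighbors. Lemma E.2 gives
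$$\|b(\psi-1)\|_\gamma+\|\psi'\|_\gamma\lesssim\tau.\tag{E.6}$$

If $\tau$ exceeds a small universal constant, then $K_p(\sigma)\le\sqrt2\,\sigma\lesssim e$ already. Assume otherwise. Since $T(G)$ is standardized, (E.5) shows that $G+\tilde h(G)$ has mean $O(e)$ and standard deviation $\varsigma=1+O(e)\ge1/2$. Let $\widehat X$ be its standardization, and let $q\in\mathcal P$ be the law of $\widehat X$. Then $\|\widehat X-T(G)\|\lesssim e$. By (5.1),
$$W_2(p,q)\lesssim e,\qquad\|\widehat X-G\|\lesssim\tau.$$

The cutoff $\psi$ vanishes at every jump of $\tilde h$. For $f\in C_c^\infty$, Gaussian integration by parts therefore gives
$$\mathbb E\Big[\frac{\psi(G)(1+\tilde h'(G))}{\varsigma}f'(\widehat X)\Big]=\mathbb E\big[(G\psi(G)-\psi'(G))f(\widehat X)\big].$$
By (E.5) and (E.6), the two coefficients are within $O(\tau)$ in $L^2$ of $1$ and $\widehat X$, respectively. Their conditional expectations given $\widehat X$ are admissible in (2.1). Hence $\mathcal S(q)\lesssim\tau$, and $K_p(\sigma)\lesssim e$.

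Finally, suppose that $p$ is log-concave. Then so is $\rho$, and (L) gives $T'=\varphi/\rho(T)\lesssim b$. Every tile of $I_k^\pm$ thus has $V_J\lesssim\sigma\sqrt k$. By Lemma E.2, the bound of Lemma E.1 now holds for the sum over *all* tiles. Construct $\tilde h$ again, treating every cell as uncut. Then (E.5), together with $\|T_p-T\|_\gamma=W_2(p,\rho)\le e$, gives (5.2). □
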